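# Prescribing the Capacity Region of the Finite-State Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sets are capacity regions of two-user indecomposable Finite-State Multiple Access Channels (FS-MACs) with rational transition probabilities and no feedback. The bounds of Permuter, Weissman and Chen imply that every such set is computable. We prove a converse under a resource bound. Let $\mathcal D\subset\mathbb R_+^2$ be compact, convex and closed downward, with nonempty interior. If membership in $\mathcal D$ can be tested to $k$ binary digits in polynomial time and linear space, then $\mathcal D$ is exactly the capacity region of such a channel. In particular, the capacity region can be a quarter disk, its corners can be dense on a boundary arc, and achievability of rational rate pairs can be undecidable for one fixed channel.

## I. Introduction

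Ahlswede [1] gave a single-letter formula for the capacity region of the memoryless MAC, and Verdú [2] gave a multi-letter formula for finite input memory. Building on Gallager's treatment of finite-state channels [3], Permuter, Weissman and Chen [4] enclosed the capacity region of an indecomposable FS-MAC without feedback between two convergent sequences of bounds. How much their description can be simplified depends on which regions occur.

Negative results are known for other models. Elkouss and Pérez-García [5] and Boche, Schaefer and Poor [6] showed that the capacity of general finite-state channels is uncomputable. Wydaeghe [7] realized every nonnegative lower semicomputable number as the capacity of a Gaussian relay network, and reports a similar result of Douglas and Mghirbi for finite-state channels. The bounds of [4] exclude such uncomputable capacities for indecomposable channels. For memoryless MACs, Leditzky et al. [8] proved NP-hardness by making the channel noisy when the senders lose a game.

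We show that every efficiently computable region, in the sense of Section II, is the capacity region of an indecomposable FS-MAC with rational transition probabilities and no feedback. Thus no geometric property that fails for one of these regions can be added to the conclusions of [4]. The theorem is in the spirit of the realization results of Hochman and Meyerovitch [9] for entropies and of Kucherenko and Wolf [10] for sets of long-run averages.

The difficulty is exact equality. A channel cannot forbid an input; it can only charge for it. Our senders follow a common schedule that records a computation, and the computation verifies and pays out the digits of their rate pair. An error deep in its memory costs little, but it gains less. We borrow the encoding of stacks by real numbers [11], the idea of keeping low-order cells accessible in real time [12], and hierarchical self-checking [13].

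Section II gives the model, Section III constructs the schedules, and Section IV builds the channel. Section V draws consequences and solves an explicit two-state example.

## II. Channel Model

An FS-MAC is a kernel $P(y_i,s_i|x_{1i},x_{2i},s_{i-1})$ on finite alphabets. It is *rational* if all these probabilities are rational. It is *indecomposable* if the effect of $s_0$ on the law of $s_n$ vanishes as $n\to\infty$, uniformly over the inputs. There is no feedback, and $\mathcal C$ denotes the capacity region for average error. Logarithms are to base 2.

Fix $s_0$. Let $\mathcal R_n$ be the union, over independent $X_1^n,X_2^n$, of the nonnegative pairs with
$$
nR_1\le I(X_1^n;Y^n|X_2^n),\quad nR_2\le I(X_2^n;Y^n|X_1^n),\quad n(R_1+R_2)\le I(X_1^n,X_2^n;Y^n).\tag{1}
$$
For indecomposable channels, [4, Theorems 1, 4 and 5] give $\mathcal C=\lim\mathcal R_n$. They also give explicit $n$-letter regions with
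$$
\underline{\mathcal R}_n\subseteq\mathcal C\subseteq\overline{\mathcal R}_n,\qquad \lim\underline{\mathcal R}_n=\lim\overline{\mathcal R}_n=\mathcal C.\tag{2}
$$

Operations on vectors are coordinatewise, $\mathbf 1=(1,1)$, and $v^+=\max(v,0)$. A *region* is a compact convex set $\mathcal D\subset\mathbb R_+^2$ with nonempty interior such that $0\le v'\le v\in\mathcal D$ implies $v'\in\mathcal D$. A *weight* is a vector $\mu\ge0$ with $\max(\mu_1,\mu_2)=1$. A region is determined by the values $h(\mu)=\max_{v\in\mathcal D}\mu\cdot v$ at weights.

A *test* for $\mathcal D$ is an algorithm that receives $k$ in unary and $v\in2^{-k}\mathbb Z_+^2$ in binary. It accepts if $v\in\mathcal D$ and rejects if $(v-2^{-k}\mathbf 1)^+\notin\mathcal D$; otherwise it may give either answer. The region is *computable* if it has a test. It is *efficiently computable* if it has a test that runs in both polynomial time and linear space.

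## III. Preliminaries

### A. Schedule systems

A *schedule system* of dimension $d$ has a finite alphabet $\Sigma$ and a set of *legal* ordered pairs of symbols. Each symbol $\sigma$ carries:

- a *coarse rate* $w(\sigma)$ and a *reward* $r(\sigma)$, both in $\mathbb Q_+^2$;
- $d$ affine functions $F_{\sigma,e}:[-1,1]^d\times[-1,1]^d\to[-2,2]$ with rational coefficients.

The two symbols of a legal pair have the same coarse rate. A sequence is legal if all its consecutive pairs are. Given a sequence $\sigma_t$ and *registers* $z_t\in[-1,1]^d$, the *residual* is
$$
\rho_t=\max_{1\le e\le d}|F_{\sigma_t,e}(z_{t-1},z_t)|.
$$

**Lemma 1** (*Schedules.*) Let $\mathcal D$ be an efficiently computable region. There is an integer $d$ such that, for every $\eta>0$, some schedule system of dimension $d$ has the following properties.

(a) For all $\sigma$, $w(\sigma)\in\mathcal D$ and $w(\sigma)\le r(\sigma)\le w(\sigma)+\frac\eta2\mathbf 1$.

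(b) For every $v\in\mathcal D$ there are a legal infinite sequence and registers with $\rho_t\equiv0$ and $\frac1n\sum_{t=1}^nr(\sigma_t)\to v$.

(c) For every legal sequence on a finite interval $I$, all registers and every weight $\mu$,
$$
\sum_{t\in I}\big(\mu\cdot r(\sigma_t)-h(\mu)\big)\le\eta\Big(1+\sum_{t\in I}\rho_t^2\Big).
$$

It is essential that $d$ does not depend on $\eta$. The rest of this section proves the lemma.

### B. A self-checking tape

Fix a power of two $B\ge2^{31}$ with $\mathcal D\subseteq[0,B]^2$, and put $Q=2B$. A *digit* is an element of $\{0,\dots,4B-1\}^2$. The word $a_0\dots a_j$ has *value* $y=\sum_{i\le j}a_iQ^{-i}$. It is *certified* if the test, at accuracy $Q^{-j}$, accepts one of the at most four grid points $p$ with $(p-Q^{-j}\mathbf 1)^+=y$. A certified word and all its prefixes have values in $\mathcal D$.

Every $v\in\mathcal D$ equals $\sum_ja_jQ^{-j}$ for a digit sequence whose prefixes are all certified. Indeed, take
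$$
p_j=Q^{-j}\lfloor Q^jv\rfloor\in\mathcal D,\qquad y_j=(p_j-Q^{-j}\mathbf 1)^+,\qquad a_j=Q^j(y_j-y_{j-1}),
$$
with $y_{-1}=0$. The coordinates of $a_j$ are integers between $0$ and $2Q-2$.

Consider a tape with cells $0,1,2,\dots$ over a finite alphabet. Among other data, cell $j$ holds a digit $a_j$, an accumulator $u_j\in\{0,\dots,B-1\}^2$ and a carry $c_j\in\{0,\dots,5\}^2$. A *sweep of height $H$* rewrites cells $0,\dots,H-1$. A *sweep rule* is a regular language over pairs (old letter, new letter), and a sweep is *allowed* if its word belongs to this language.

Let $\nu(t)$ be the exponent of 2 in $t$. A sweep of height $\nu(T-\theta)$ takes place at each even time $T$, for a fixed even shift $\theta$. A sweep is *correct up to cell $J$* if, on cells $0,\dots,J$, it covers the same cells and has the same old and new letters as some allowed sweep.

**Lemma 2** (*Sweep rule.*) There are a constant $K_0$ and a sweep rule that preserves the digits and requires, in each covered cell,
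$$
Bc_j'+u_j'=u_j+a_j+c_{j+1}'.\tag{3}
$$
Primes denote new values, and $c_H'$ is read as $0$ in a sweep of height $H$. The rule has two further properties.

(a) Every digit sequence with certified prefixes admits an infinite run of allowed sweeps at $T=2,4,\dots$, with $\theta=0$.

(b) Let $j\ge K_0$. If all sweeps during $2^{6j+2}$ consecutive times are correct up to cell $4j$, then the value of $a_0\dots a_j$ lies in $\mathcal D$.

*Proof.* Give each cell two more fields that never change: a binary color and a second digit, called its copy. A *segment* is a maximal block of equal color among the cells numbered $K_0$ or higher. A segment is *proper* if it is $[K,2K)$ for some $K$ and its copies spell $a_0\dots a_{K-1}$. Every sweep of height greater than $2K_0$ requires the first segment to be proper.

The *zone* of a segment consists of that segment and the next. There is a work track for each color, and a segment owns the track of its color within its zone. On it runs a one-tape Turing machine, the *monitor*, which can also read the fixed fields of its current cell and of the cell above.

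The monitor first checks that the next segment is exactly twice as long as its own, moving no farther than this requires. It then checks that the copies in the next segment spell its own copies followed by its own digits, and that this word is certified. If all checks succeed, it stops in an accepting state on its first cell. Outside its own segment, it clears each work cell on first entering it.

The test uses linear space, so a large enough work alphabet accommodates it. On a segment of length $K$ the monitor takes time polynomial in $K$. Choose $K_0$ so that this time is at most $2^K$ for all $K\ge K_0$.

Each segment also holds a cyclic base-16 counter, with one place per cell. It is incremented by every sweep that covers the segment and one more cell. A sweep in which the counter wraps around is allowed only if the first cell holds an accepting head. That sweep clears the segment's work track on its own cells and restarts the monitor.

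Any other sweep advances the lowest head on the owned track by one step, provided that it covers the head and the cell above. A step out of the zone is not made, and a head erases any other head in the cell it enters. These conditions and (3) can all be checked by a finite automaton.

For a segment $[K,2K)$, the counter wraps every $2^{2K+1}16^K=2^{6K+1}$ times. Sweeps of height greater than $4K$ occur every $2^{4K+1}$ times, so the monitor can finish between wraps. Starting with proper segments, zero counters and fresh monitors therefore gives (a).

For (b), the first segment is proper. Suppose that $[K,2K)$ is proper and $K\le j$. Its counter wraps twice in the given period. After the first wrap, the restarted head remains the lowest head in the zone, and it depends only on cells up to $4K$. The second wrap forces it to have accepted. Hence $[2K,4K)$ is proper and $a_0\dots a_{2K-1}$ is certified. Induction yields a certified word of length at least $j+1$. ∎

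### C. Real-time simulation

We perform the sweeps with three stacks, indexed modulo 3, and one *move* per time step. Cell $i$ plays the role of disk $i$ in the Tower of Hanoi. Its part of sweep $T$ is performed at time $T-2^i$.

Take a deterministic automaton for the sweep rule that reads upward from cell 0. Delete the states from which acceptance is impossible. A stack *entry* consists of a tape letter, an automaton state, a binary flag, and a sign called the *announcement*.

A move at time $t$ has a direction $\delta=\pm1$. It pops an entry from stack $t-\delta$, pushes an entry on stack $t+\delta$, and leaves stack $t$ untouched. The pushed flag is the opposite of the popped flag. The move is *opening* if the pushed flag is 1. A move that is not opening also inspects the entry on which it pushes.

Starting from the pushed state, the automaton must be able to read the pair (popped letter, pushed letter). Let $q$ be the state it reaches. We impose three conditions.

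1. In an opening move, $q$ is accepting and the pushed announcement is $-\delta$.
2. In any other move, $q$ is the inspected state, and the pushed announcement is the inspected one.
3. At odd $t$, we have $\delta=1$ and the pushed state is the initial state.

Fix $j_0\ge\max(K_0,4)$. A symbol of $\Sigma$ lists a *phase* $t\bmod 3\cdot2^{j_0+1}$, a certified word $a_0\dots a_{j_0-1}$, a direction, and the entries that the move claims to pop, inspect and push, subject to the rules above. If $\nu(t)=i<j_0$, we also require that the pushed digit be $a_i$, and that the move be opening exactly when $\nu(t+2^i)=i+1$.

A pair is legal if the phase advances by one, the certified word is unchanged, and, when the new phase is even, its direction is the announcement just pushed. In a legal sequence we shift time so that it agrees with the phase.

Let $w(\sigma)$ be the value of the certified word. With $c$ denoting the pushed carry, put
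$$
r(\sigma)=\begin{cases}w(\sigma)+2B^{1-j_0}c,&\nu(t)=j_0,\\ w(\sigma),&\text{otherwise.}\end{cases}\tag{4}
$$

Encode entries by strings of signs of a fixed length, and let $\phi_b(z)=(z+2b)/3$ for $b=\pm1$. For each position in the string, use one scalar register $z$ per stack and one auxiliary register $\hat z$. The functions $F_{\sigma,e}$ are the differences between the two sides of the following equations.

| Operation on the stack | Equation |
|---|---|
| push $b$ | $z_t=\phi_b(z_{t-1})$ |
| pop $b$ | $z_{t-1}=\phi_b(z_t)$ |
| inspect $b$ | $z_{t-1}=\phi_b(\hat z_t)$ |
| none | $z_t=z_{t-1}$ |

An unused function is zero. Thus $d$ is four times the length of an entry, and does not depend on $j_0$.

**Lemma 3** (*Simulation.*) (a) Every run from Lemma 2(a) is performed by a legal sequence with zero residuals.

(b) Let $J\ge j_0$, and let a legal sequence have $\rho_t\le6^{-J-1}$ throughout an interval. There is a multiple $\theta$ of $2^{j_0+1}$ with the following property. For each even $T$ in the interval, after its first $2^{J+5}$ times, the moves at times $T-2^i$ with $i<\nu(T-\theta)$ and $i\le J$ perform a sweep that is correct up to cell $J$. Each cell keeps its letter between its moves.

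*Proof.* (a) Initially place all cells on stack 0, with lower indices on top and all flags 0. At a time $t$ with $\nu(t)=i$, move cell $i$ from stack $t-2^i$ to stack $t+2^i$. Its direction is $(-1)^i\equiv2^i\pmod3$. All lower cells then lie on stack $t$, so the move is possible and keeps the stacks sorted.

The move is opening when $\nu(t+2^i)=i+1$, which happens at alternate moves of this cell. Otherwise it lands on cell $i+1$. Take the letter and automaton state from sweep $t+2^i$, and announce the direction at that time. Represent a stack with signs $b_1,b_2,\dots$, top first, by $2\sum_kb_k3^{-k}$, and let $\hat z_t$ represent the stack beneath the inspected entry. All requirements then hold.

(b) Match the pushes and pops on each stack as brackets, imagining infinitely many old entries below. Suppose that an entry pushed at $t$ is popped or inspected at $t'\le t+2^{J+1}$, and has at most $J$ entries above it in between. We claim that it is read correctly.

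By induction on $t'-t$, the entries above it are read correctly. Fix a sign position. For $t\le s<t'$, let $b_1,\dots,b_k$ be the signs above the entry, and define $\zeta_s$ by $z_s=\phi_{b_1}\circ\dots\circ\phi_{b_k}(\zeta_s)$. Then $|\zeta_s-\zeta_{s-1}|\le3^J\rho_s$. The intervals $\phi_1([-1,1])$ and $\phi_{-1}([-1,1])$ are $2/3$ apart. A wrong reading would therefore give
$$
\tfrac23\le3^J\sum_{s=t}^{t'}\rho_s\le3^J(2^{J+1}+1)6^{-J-1}\le\tfrac12,
$$
which proves the claim.

Call $\nu(t-\theta)$ the *level* of $t$. A move of level $i$ is *regular* if:

- it has direction $(-1)^i$ and correctly pops the entry pushed at $t-2^{i+1}$;
- it is opening exactly when $t+2^i$ has level $i+1$;
- when it is not opening, it correctly inspects the entry pushed at $t-2^i$.

We choose $\theta$ modulo $2^{i+1}$ inductively, so that three statements hold after an initial period:

(i) moves of level less than $i$ are regular;

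(ii) moves of level $i$ have direction $(-1)^i$;

(iii) a move of higher level at time $T$ has the direction announced at $T-2^i$.

For $i=0$, these follow from legality. Assume them for some $i\le J$. At a time $t$ of level at least $i$, the $i$ entries of lower level lie on the untouched stack $t$. Moreover, lower-level moves pop only their own entries. We may therefore ignore those moves when matching the remaining operations.

A level-$i$ move at $t$ pushes on stack $t+2^i$. That stack is untouched at time $t+2^i$ and is popped at time $t+2^{i+1}$. By the claim, the entry is read correctly. Hence level-$i$ moves are alternately opening and not opening.

Choose the next binary digit of $\theta$ so that opening moves occur $2^i$ before the times of level $i+1$. Condition 1 and (iii) give (ii) for $i+1$. If the level-$i$ move at $t$ is not opening, the move at $t-2^i$ has level $i+1$, so it pushed on stack $t+2^i$. The claim shows that its entry is correctly inspected. This gives (i) for $i+1$, and condition 2 gives (iii).

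Each induction step lengthens the initial period by at most $2^{i+3}$. Thus all moves of level at most $J$ are regular after $2^{J+4}$ times. The prescribed flags below level $j_0$ give $2^{j_0+1}\mid\theta$.

Finally, the moves at $T-1,T-2,T-4,\dots$ spell a path of the automaton from its initial state. If the sweep ends by cell $J$, this path is accepting. Otherwise it can be extended to an accepting path. ∎

### D. Proof of Lemma 1

Property (a) holds once $10B^{1-j_0}\le\eta/2$.

For (b), use a certified expansion of $v$ and Lemma 3(a). Let $C_j$ be the total carry produced by cell $j$ up to time $n$. This cell moves every $2^{j+1}$ times, so (3) gives
$$
BC_j=n2^{-j-1}a_j+C_{j+1}+O(B).
$$
Multiply by $2B^{-j}$ and sum over $j\ge j_0$. By (4), the total reward is $nv+O(1)$.

For (c), let $j\ge j_0$. Call $t\in I$ *$j$-rough* if it is the first time in $I$ or if $\rho_t>2^{-11j}$. Call it *$j$-good* if $[t-2^{7j},t]$ contains no $j$-rough time. The sets of $j$-good times decrease with $j$ and are eventually empty. The number $\Delta_j$ of times that are not $j$-good satisfies
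$$
\Delta_j\le(2^{7j}+1)\Big(1+2^{22j}\sum_{t\in I}\rho_t^2\Big)\le2^{30j}\Big(1+\sum_{t\in I}\rho_t^2\Big).\tag{5}
$$

Since $j\ge4$, we have $2^{-11j}\le6^{-4j-1}$ and $2^{7j}>2^{4j+5}+2^{6j+2}$. Apply Lemma 3(b) with $J=4j$ to each maximal interval without $j$-rough times, and then apply Lemma 2(b). At every $j$-good time $t$, we obtain digits $a_0(t),\dots,a_j(t)$ whose value lies in $\mathcal D$. The first $j_0$ of them have value $w$. The flags determine the levels successively, so the descriptions for different $j$ agree. Consequently
$$
v(t):=w+\sum_{j\ge j_0:\ t\text{ is }j\text{-good}}a_j(t)Q^{-j}\in\mathcal D\qquad\text{for all }t\in I.
$$

Let $N_j$ be $2B^{1-j}$ times the total carry pushed at $j$-good times of level $j$. The $(j+1)$-good times form at most $\Delta_{j+1}$ intervals. In each of them, $a_j(t)$ is constant, and all level-$j$ moves except possibly the last belong to sweeps completed inside it.

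Sum (3) over these moves. The accumulators telescope, and the ends of each interval contribute $O(B)$. Every remaining time contributes at most $10B^{1-j}\mathbf 1$ to $N_j$. Hence
$$
N_j\le\sum_{t\text{ is }j\text{-good}}a_j(t)Q^{-j}+N_{j+1}+O(B^{1-j}\Delta_{j+1})\mathbf 1,
$$
with an absolute implied constant. Summing over $j\ge j_0$ and using (4) gives
$$
\sum_{t\in I}r(\sigma_t)\le\sum_{t\in I}v(t)+O\Big(\sum_{j\ge j_0}B^{1-j}\Delta_{j+1}\Big)\mathbf 1.
$$
By (5) and $B\ge2^{31}$, the error term is $O(B2^{-j_0})(1+\sum_t\rho_t^2)$. Since $\mu\cdot v(t)\le h(\mu)$, a sufficiently large $j_0$ gives (c). ∎

## IV. FS-MAC with a Prescribed Region

### A. The channel

Let $\mathcal D$ be an efficiently computable region. Choose rationals $0<\alpha\le1\le\beta$ with $[0,\alpha]^2\subseteq\mathcal D\subseteq[0,\beta]^2$. Take the system of Lemma 1 with
$$
\epsilon=\frac{\alpha}{20},\qquad \eta=\frac{\alpha\epsilon^2}{128\beta d}.
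$$
Let $L$ be an integer greater than every $r_l(\sigma)/\epsilon+1$. Let $M$ be a common denominator of the numbers $r_l(\sigma)/\epsilon$ and $\frac12+\frac14F_{\sigma,e}(\xi,\xi')$, where $\xi,\xi'\in\{\pm1\}^d$.

At time $i$, sender $l\in\{1,2\}$ supplies a schedule symbol, register signs, a mask and data:
$$
X_{li}=(\sigma_{li},\xi_{li},\omega_{li},m_{li})\in\Sigma\times\{\pm1\}^d\times\mathbb Z_M\times\{\pm1\}^L.
$$
The channel draws public noise $\Pi_i=(G_i,E_i,U_i)$ uniformly from
$$
\{0,1\}\times\{1,\dots,d\}\times\{0,1/M,\dots,1-1/M\}.
$$
Time $i$ is an *audit* if $(G_{i-1},G_i)=(0,1)$. Audits have probability $1/4$ and are never adjacent.

Using independent fresh noise for each sender, the channel forms a packet $V_{li}$ in three steps.

1. Draw $N$ uniformly from $\mathbb Z_M$. At an audit, replace the first sign of $m_{li}$ by a sign-valued function of $N$ with mean $\frac12F_{\sigma_{li},E_i}(\xi_{l,i-1},\xi_{li})$.
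2. Put $r_{li}=r_l(\sigma_{li})$ if $(\sigma_{l,i-1},\sigma_{li})$ is legal, and $r_{li}=0$ otherwise. Keep the first $k_{li}=\lfloor r_{li}/\epsilon+U_i\rfloor$ signs, and replace the others by fair signs.
3. Append $N+\omega_{li}$.

The output $Y_i$ always contains $\Pi_i$. If $\sigma_{1i}=\sigma_{2i}$, then with probability $\epsilon$ it also contains both packets. In all other cases the packets are erased.

The state is $S_i=(X_{1i},X_{2i},G_i)$, so the channel is rational and indecomposable. Given the inputs and $\Pi^n$, the outputs are independent across time. Under this conditioning, $V_{li}$ is uniform on a fraction $2^{-k_{li}}$ of its alphabet. Averaging $\epsilon k_{li}$ over $U_i$ gives $r_{li}$.

### B. Inner bound

**Lemma 4** (*Inner bound.*) For this channel, $\mathcal D\subseteq\mathcal C$.

*Proof.* Given $v\in\mathcal D$, let both senders follow the sequence of Lemma 1(b). They draw $\xi_{li}$ with mean $z_i$, and draw masks and data uniformly. All draws are independent.

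Apart from time 1, the audited signs have mean zero. They are also independent, since different audits use different register signs. The packets are therefore independent and uniform given $\Pi^n$. The erasure pattern is independent of the inputs.

Thus the three informations in (1) equal $\sum_ir_{1i}$, $\sum_ir_{2i}$ and their sum, up to $O(1)$. It follows that $v\in\lim\mathcal R_n$. ∎

### C. Outer bound

**Lemma 5** (*Outer bound.*) For this channel, $\mathcal C\subseteq\mathcal D$.

*Proof.* We treat $\mu=(1,\tau)$; the other weights are symmetric. Write $h=h(\mu)\ge\alpha$, and fix independent inputs. Conditional independence of the outputs shows that (1) implies $n\,\mu\cdot R\le\sum_iJ_i$, where
$$
J_i=(1-\tau)I(X_1^n;Y_i|X_2^n,\Pi^n)+\tau I(X_1^n,X_2^n;Y_i|\Pi^n).
$$
Time 1 contributes $O(1)$, so consider $i\ge2$.

*One channel use.* Let $A_i$ be the indicator of $\sigma_{1i}=\sigma_{2i}$, and put $p_i=\Pr(A_i=0)$. Let $T_{li}$ be the first sign of $V_{li}$ if the packet is delivered, and $0$ otherwise.

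We use the conditional form of the identity
$$
I(X;Y)=\mathbb E\,D(P_{Y|X}\|P')-D(P_Y\|P').
$$
For the second term of $J_i$, the reference law $P'$ delivers two uniform packets with probability $\epsilon$ and erases otherwise. For the first term it does the same, except that the second packet has its true law given $X_2^n$ and $\Pi^n$.

When $A_i=1$, the divergences from the two reference laws are $\epsilon(k_{1i}+k_{2i})$ and $\epsilon k_{1i}$, respectively. When $A_i=0$, both equal $\log\frac1{1-\epsilon}\le2\epsilon$. Under both reference laws $T_{1i}$ has mean zero, and under the fully uniform one so has $T_{2i}$. Pinsker's and Jensen's inequalities now give, for either choice of $l$,
$$
J_i\le\mathbb E[A_i(r_{1i}+\tau r_{2i})]+2\epsilon p_i-\frac{\mu_l}2\,\mathbb E\big[(\mathbb E[T_{li}|\Pi^n])^2\big].\tag{6}
$$

*A deterministic schedule.* Let $\sigma_i^*$ be a most likely value of $\sigma_{1i}$. Independence of the senders gives $\Pr(\sigma_{1i}=\sigma_i^*)\ge1-p_i$. Let $q_i$ be the probability that some sender departs from $\sigma^*$ at time $i-1$ or $i$. Then
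$$
q_i\le2(p_{i-1}+p_i).\tag{7}
$$

Call $i$ a *break* if $(\sigma_{i-1}^*,\sigma_i^*)$ is illegal. Put $g_i=-\eta$ at a break, and $g_i=\max(\mu\cdot r(\sigma_i^*)-h,-\eta)$ elsewhere. By Lemma 1(a), the variable $A_i(r_{1i}+\tau r_{2i}-h)$ is always at most $\eta$. It is at most $g_i$ when neither sender departs. Hence
$$
\mathbb E[A_i(r_{1i}+\tau r_{2i})]\le h-hp_i+g_i+2\eta q_i.\tag{8}
$$

*The audits.* Consider a maximal interval without breaks, and let $w$ be its coarse rate. If $\mu\cdot w\le h-\eta$, then $g_i\le0$ throughout it, and we drop the last term of (6). We also drop that term at breaks.

Otherwise $g_i=\mu\cdot r(\sigma_i^*)-h$ throughout the interval. Some sender $l$ has $\mu_lw_l\ge\alpha/4$, so $w_l\ge\epsilon$ and $\mu_l\ge\alpha/(4\beta)$. Take $z_i=\mathbb E\,\xi_{li}$ as registers for $\sigma^*$.

When neither sender departs, $k_{li}\ge1$, so the audited sign survives step 2. Since the functions $F$ are affine, at an audit we have
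$$
\Big|\,\epsilon^{-1}\mathbb E[T_{li}|\Pi^n]-\tfrac12F_{\sigma_i^*,E_i}(z_{i-1},z_i)\Big|\le2q_i.
$$
Squaring and averaging over the public noise gives
$$
\frac{\mu_l}2\,\mathbb E\big[(\mathbb E[T_{li}|\Pi^n])^2\big]\ge\frac{\mu_l\epsilon^2}8\Big(\frac{\rho_i^2}{4d}-4q_i\Big)\ge\eta\rho_i^2-\epsilon^2q_i.\tag{9}
$$

By Lemma 1(c), the sum of $g_i-\eta\rho_i^2$ over the interval is at most $\eta$. Each break contributes $-\eta$, and there is at most one more interval than there are breaks. Combining (6)–(9),
$$
\sum_iJ_i\le nh+(2\epsilon+8\eta+4\epsilon^2-h)\sum_ip_i+O(1)\le nh+O(1).
$$
The last step uses $\eta\le\epsilon$, $\epsilon^2\le\epsilon$ and $h\ge20\epsilon$. The constant does not depend on the input laws. Therefore $\mu\cdot R\le h(\mu)$ on $\mathcal C$ for every weight, which proves the lemma. ∎

### D. Capacity

Lemmas 4 and 5 give the main result.

**Theorem 1** (*Realization.*) Every efficiently computable region is the capacity region of a rational indecomposable FS-MAC without feedback. The state can be taken to be the previous input pair together with one fair coin.

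Computability is necessary, and the efficiency assumption cannot simply be dropped.

**Theorem 2** (*Necessary condition.*) The capacity region of every rational indecomposable FS-MAC without feedback has a test. Some computable region is not the capacity region of any such channel.

*Proof.* For each $n$, the bounds in (2) can be approximated to any accuracy by a grid search over probabilities. Increasing $n$ until they are close gives a test, by a procedure that is uniform in the channel.

Indecomposability is decidable [3, Theorem 4.6.3]. We can therefore list all these channels and compute their largest values of $R_1$. Diagonalization gives a computable $c>0$ missing from this list, and $[0,c]^2$ is the required region. ∎

## V. Applications

All channels in this section are rational and indecomposable and have no feedback. Theorem 1 applies at once to the quarter disk $R_1^2+R_2^2\le1$. We establish three further facts:

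1. one fixed channel can have no finite-letter formula;
2. achievability can be undecidable for one fixed channel;
3. two states already suffice for the first fact.

### A. Dense corners

By a *finite-letter formula* we mean a description by finitely many polynomial inequalities in rates, probabilities and entropies of random variables with fixed finite alphabets. Arbitrary real constants, optimization over probabilities, closures and convex hulls are permitted. This includes each $n$-letter bound in [4].

**Theorem 3** (*Dense corners.*) Some channel has a capacity region whose upper boundary has a corner above every dyadic rational $R_1\in(0,1)$. This region has no finite-letter formula.

*Proof.* Let $\|x\|$ denote the distance to the nearest integer, and put
$$
f(x)=2(1-x)+\sum_{i\ge0}8^{-i}\|2^ix\|,\qquad 0\le x\le1.
$$
This function is Lipschitz. At $x=0.x_1x_2\dots$ in binary, its right derivative is $-2+\sum_i4^{-i}(1-2x_{i+1})$. The derivative is negative, decreases with $x$, and jumps at every dyadic rational. So $\{0\le R_2\le f(R_1)\}$ is a region with the stated corners.

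If $x$ has $k$ binary digits, at most $k$ terms of the series are nonzero. Exact arithmetic on $O(k)$ digits gives an efficient test, and Theorem 1 applies.

A finite-letter formula defines a set in the real exponential field, which is o-minimal [14]. In an o-minimal expansion of the real field, every definable function on an interval is differentiable outside a finite set [15]. ∎

### B. Undecidable rate pairs

By (2), every unachievable pair is excluded by some $\overline{\mathcal R}_n$. It follows from the next theorem that no procedure can likewise confirm every achievable rational pair.

**Theorem 4** (*Undecidability.*) There is a fixed channel for which no algorithm decides, given $e\ge1$, whether $(2^{-e},1-4^{-e})\in\mathcal C$.

*Proof.* Start with $0\le R_1\le1$ and $0\le R_2\le1-R_1^2$. If a fixed universal machine halts on input $e$, let $t_e$ be the larger of $e$ and its halting time, and impose
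$$
R_2+2^{1-e}R_1\le1+4^{-e}-16^{-t_e}.\tag{10}
$$
This removes $(x,1-x^2)$ exactly when $|x-2^{-e}|<4^{-t_e}$. Thus the $e$th pair remains exactly when the machine does not halt on $e$.

At accuracy $2^{-k}$, check the original inequalities and those in (10) with $t_e\le k$. This takes polynomial time and linear space. If $v$ passes, then $(v-2^{-k}\mathbf 1)^+$ satisfies all the remaining inequalities, because its second coordinate has either fallen by $2^{-k}$ or become zero. Theorem 1 now applies. ∎

### C. A two-state channel

The alphabets in Theorem 1 are very large, so we add a small example. Let $x_1\in\{0,1,*\}$, and let $x_2$ and the state be binary.

With probability $1/2$, the output is erased and the new state is the indicator of $x_1=*$. Otherwise the state is kept, and the output is:

- $x_1$, if $x_1\ne*$;
- $x_2$, if $x_1=*$ and the state is 0;
- a fair bit, if $x_1=*$ and the state is 1.

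Let $\psi$ be the piecewise linear interpolation of $k\mapsto2^{-k}$ between the integers. Put $\Psi(\gamma)=\sum_{m\ge1}\gamma\,\psi(m/\gamma)$, with $\Psi(0)=0$. The summands are continuous and convex on $[0,1]$, and the series converges uniformly.

**Theorem 5** (*Two states.*) The capacity region of this channel consists of the nonnegative pairs dominated by $\frac12(1-\gamma,\ \gamma-\Psi(\gamma))$ for some $\gamma\in[0,1]$. Its corners are dense on a boundary arc.

*Proof.* We use the even-spacing argument of Hubbard [16] and Hajek [17]. Start in state 0. Let $t_1<\dots<t_N$ be the times at which sender 1 sends $*$, and put
$$
\gamma=\mathbb EN/n,\qquad Z=\mathbb E\sum_{a<b}2^{t_a-t_b}.
$$
The expected number of outputs replaced by fair bits is $Z/2$. The erasure pattern and $X_1^n$ determine the states. Hence (1) implies
$$
2R_2\le\gamma-Z/n,\qquad 2(R_1+R_2)\le1-Z/n.
$$

For each $m<N$, the $N-m$ differences $t_{a+m}-t_a$ have sum at most $mn$. By Jensen's inequality,
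$$
\sum_a\psi(t_{a+m}-t_a)\ge(N-m)\,\psi\Big(\frac{mn}{N-m}\Big).
$$
Uniform convergence and convexity then give $Z/n\ge\Psi(\gamma)-o(1)$, uniformly over the input laws. The resulting trapezoid lies in the claimed set, since that set is convex and contains $(1/2,0)$.

For achievability, take $t_a=\lceil a/\gamma\rceil$ and uniform data. Each difference $t_{a+m}-t_a$ is the floor or the ceiling of $m/\gamma$, so $Z/n\to\Psi(\gamma)$. The senders use disjoint times and the receiver knows the states, which gives the stated pair.

The $m$th summand of $\Psi$ has a corner whenever $m/\gamma$ is an integer, and corners of convex functions cannot cancel. Also, $\gamma-\Psi(\gamma)$ is strictly increasing near 0. Thus every sufficiently small positive rational $\gamma$ gives a corner of $\mathcal C$. ∎

As in Theorem 3, this region has no finite-letter formula. Two states is the minimum, because a channel with one state has the formula of [1].

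## VI. Conclusions and Future Directions

For rational indecomposable FS-MACs without feedback, the bounds of [4] make every capacity region computable, and Theorem 1 shows that every efficiently computable region occurs. Even for a single channel, the limit in [4] cannot in general be replaced by a finite-letter formula or by an exact test of achievability.

We have not determined which regions occur between these two computability classes. We also do not know whether Theorem 1 holds when the state must evolve independently of the inputs, or what the corresponding class of regions is with perfect feedback.

## References

[1] R. Ahlswede, "Multi-way communication channels," *Proc. 2nd Int. Symp. Inf. Theory* (1971), 1973.

[2] S. Verdú, "Multiple-access channels with memory with and without frame synchronism," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[3] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

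[4] H. Permuter, T. Weissman and J. Chen, "New bounds for the capacity region of the finite-state multiple access channel," arXiv:0802.1380.

[5] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," *Nature Commun.*, vol. 9, 2018.

[6] H. Boche, R. F. Schaefer and H. V. Poor, "Shannon meets Turing: Non-computability and non-approximability of the finite state channel capacity," arXiv:2008.13270.

[7] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[8] F. Leditzky, M. A. Alhejji, J. Levin and G. Smith, "Playing games with multiple access channels," arXiv:1909.02479.

[9] M. Hochman and T. Meyerovitch, "A characterization of the entropies of multidimensional shifts of finite type," *Ann. of Math.*, vol. 171, 2010.

[10] T. Kucherenko and C. Wolf, "Geometry and entropy of generalized rotation sets," *Israel J. Math.*, vol. 199, 2014.

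[11] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *J. Comput. Syst. Sci.*, vol. 50, 1995.

[12] J. Seiferas and P. M. B. Vitányi, "Counting is easy," *J. ACM*, vol. 35, 1988.

[13] P. Gács, "Reliable computation with cellular automata," *J. Comput. Syst. Sci.*, vol. 32, 1986.

[14] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

[15] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

[16] J. Hubbard, "Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts," *Phys. Rev. B*, vol. 17, 1978.

[17] B. Hajek, "Extremal splittings of point processes," *Math. Oper. Res.*, vol. 10, 1985.
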